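\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{o_{\Prob}}
\newcommand{\Op}{O_{\Prob}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dive}{div}

\title{Extrapolated cyclic coordinate descent is asymptotically optimal\\
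on Gaussian least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In experiments, Anderson extrapolation of cyclic coordinate descent often beats
inertial, randomized and full-gradient methods. Its iteration matrix is
nonsymmetric, so the classical theory of acceleration does not apply. We study
it on least squares with an i.i.d.\ Gaussian design and Gaussian noise, when
the numbers of features and samples grow with ratio $\gamma\in(0,1)$ and the
number of epochs is fixed. We bound from below the objective value that any
adaptive randomized algorithm can reach from a given number of linear
measurements of the objective, such as partial derivatives or function values.
When the response is independent of the design, an explicit extrapolation of
cyclic coordinate descent attains this bound exactly in the limit, after every
epoch. With an isotropic Gaussian signal of any fixed strength, offline
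Anderson extrapolation attains it up to a number of extra epochs that does not
depend on the accuracy. The online version approaches the optimal rate as its
window grows. Full-gradient methods, and uniformly randomized coordinate
methods with bounded memory, have strictly worse rates. As $\gamma\to1$ they
lose a factor of at least $2-o(1)$.
\end{abstract}

\section{Introduction}

Cyclic coordinate descent is a standard solver for least squares and its
penalized variants. \citet{BM21} combined it with Anderson extrapolation
\citep{Anderson65}. In their experiments the combination outperforms inertial
and extrapolated gradient descent, and also inertial and randomized coordinate
descent. They proved an accelerated rate for a different method, in which each
forward pass is followed by a backward pass. For the cyclic method that they
recommend, they found the numerical range bounds of \citet{BSA18} unusable,
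and asked for an analysis of the iteration matrix that would account for its
performance. They also noted that the classical lower bounds, which assume
iterates in the span of past gradients, do not cover coordinate descent. This
leaves two questions: how fast is the cyclic method, and could another method
be faster?

Cyclic orders can be much slower than random ones in the worst case
\citep{SY21}, so we consider random problems. For full-gradient methods this
setting is well understood. The limiting behavior of conjugate gradient on
sample covariance matrices is known \citep{PT23}, and so are the methods that
are optimal on average \citep{PS20}. In statistical estimation, approximate
message passing is optimal among general first order methods \citep{CMW20}.
Less is known about sequential updates. \citet{RNR24} derived a state evolution
for message passing with partial updates, and observed on spiked matrices that
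round-robin updates can be more efficient than full ones. \citet{DABR26} used
free probability to compute moments of a Kaczmarz epoch on Gaussian data, which
is the product of projections that we meet below.

Lower bounds for randomized algorithms that access a quadratic through
matrix-vector products were obtained by \citet{BHSW20}, \citet{DEM26} and
\citet{Shamir26}. The closest technique to ours is that of \citet{Dorn26}, who
prove lower bounds for exact function values by studying a Wishart density on
the affine slice defined by the answers. To our knowledge, such bounds match
algorithms only up to constant or logarithmic factors. They therefore cannot
rank methods that are all accelerated. We need the exact optimal convergence
curve.

We work with overdetermined least squares with i.i.d.\ Gaussian design, in the
proportional limit with a fixed number of epochs. Our contributions are the
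following.
\begin{itemize}
\item We compute the limiting error of every fixed extrapolation of cyclic
coordinate descent when the response is independent of the design, and give
the best weights in closed form (Proposition~\ref{prop:moments},
Theorem~\ref{thm:exact}).
\item We prove that no algorithm using as many linear measurements of the
objective does better (Theorem~\ref{thm:lower}). There is no span assumption,
and no restriction on memory, computation or adaptivity.
\item With or without an isotropic Gaussian signal, we show that offline
Anderson extrapolation has the optimal rate, and that the online algorithm of
\citet{BM21} approaches it for large windows (Theorem~\ref{thm:anderson},
Corollary~\ref{cor:complexity}).
\item We show that full-gradient methods, and uniformly randomized coordinate
methods with bounded memory, cannot reach this rate
(Theorem~\ref{thm:others}).
\end{itemize}

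\paragraph{Notation}
We write $A_{:j}$ for the columns of $A$ and $e_j$ for the canonical vectors.
On matrices, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_F$ the
Frobenius norm, and $\ip{B}{B'}=\tr(B^\top B')$. The symbols $\Op(1)$ and
$\op(1)$ stand for sequences that are bounded in probability and that tend to
zero in probability. ``With high probability'' means with probability tending
to one.

\section{Anderson extrapolation on Gaussian least squares}

\subsection{Background}

We minimize
\begin{equation}\label{eq:model}
f(x)=\norm{y-Ax}^2,\qquad y=Ax^\natural+\zeta .
\end{equation}
The entries of $A\in\R^{n\times p}$ and $\zeta\in\R^n$ are $\cN(0,1/n)$, those
of $x^\natural\in\R^p$ are $\cN(0,\sigma^2/p)$ with $\sigma\ge0$, and all are
independent. In all our results,
\begin{equation}\label{eq:regime}
n,p\to\infty,\qquad p/n\to\gamma\in(0,1),
\end{equation}
and every other parameter is fixed. The minimum $f^*=f(x^*)$ tends to
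$1-\gamma$ in probability. The condition number of $H=A^\top A$ tends to
$\kappa=(1+\sqrt\gamma)^2/(1-\sqrt\gamma)^2$.

An \emph{epoch} of cyclic coordinate descent minimizes $f$ exactly in
$x_1,\dots,x_p$, in this order. It is an affine map $\psi$. We set $x^{(0)}=0$
and $x^{(k)}=\psi(x^{(k-1)})$. After $K$ epochs, \emph{offline} Anderson
extrapolation returns
\begin{equation}\label{eq:anderson}
x_{\mathrm e}=\sum_{i=1}^Kc_ix^{(i)},\qquad
c\in\operatorname*{arg\,min}_{c_1+\dots+c_K=1}
\Big\lVert\sum_{i=1}^Kc_i\big(x^{(i)}-x^{(i-1)}\big)\Big\rVert .
\end{equation}
The \emph{online} version of \citet{BM21} repeats this cycle, starting each
time from $x_{\mathrm e}$. With their objective check, it starts from
$x^{(K)}$ instead whenever $f(x^{(K)})<f(x_{\mathrm e})$.

\paragraph{A renewal function}
Let $\tau_1,\tau_2,\dots$ be independent and uniform on $[0,1]$. Define
\begin{equation}\label{eq:V}
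V(t)=\sum_{r\ge0}\gamma^r\,\Prob(\tau_1+\dots+\tau_r\le t).
\end{equation}
Thus $V=0$ on $(-\infty,0)$, $V(0)=1$, and $V$ increases to $1/(1-\gamma)$.
Let $\alpha$ be the positive solution of
\begin{equation}\label{eq:alpha}
\gamma\,(e^\alpha-1)=\alpha .
\end{equation}
Finally, let $\lambda(\xi)=\xi e^{\gamma(1-\xi)}$, and define polynomials
$q_k$ of degree $k$ by
\begin{equation}\label{eq:q}
\frac1{1-z\lambda(\xi)}=\sum_{k\ge0}q_k(z)\xi^k,
\qquad\text{that is,}\qquad
q_k(z)=\sum_{j=0}^k e^{\gamma j}\frac{(-\gamma j)^{k-j}}{(k-j)!}\,z^j ,
\end{equation}
with $0^0=1$. The function $(1-\gamma)V$ is the waiting time distribution of
the M/D/1 queue. The next lemma is classical: it contains the formula of
\citet{Erlang09} and Lundberg's exponential bounds. Appendix~\ref{app:V}
recalls the proof.

\begin{lemma}\label{lem:V}
We have $q_k(1)=V(k)$ and $\log(1/\gamma)<\alpha<2\log(1/\gamma)$. Moreover,
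$D=1-(1-\gamma)V$ satisfies
\[
e^{-\alpha(t+1)}\le D(t)\le e^{-\alpha t}\qquad(t\ge-1),
\]
and $\delta_j:=V(j)-V(j-1)\ge e^{-\alpha j}$ for all integers $j\ge0$.
\end{lemma}

\subsection{Linear iterations with a random design}

Updating coordinate $j$ projects the residual on the hyperplane orthogonal to
$u_j=A_{:j}/\norm{A_{:j}}$. Hence $y-Ax^{(k)}=R^ky$, where
\[
R=(\Id-u_pu_p^\top)\cdots(\Id-u_1u_1^\top).
\]
A real polynomial $\varphi(z)=\sum_j\varphi_jz^j$ with $\varphi(1)=1$ defines
an extrapolated point $x_\varphi=\sum_j\varphi_jx^{(j)}$, whose residual is
$\varphi(R)y$. Since $R$ is not normal, its eigenvalues do not determine the
size of this residual. We use the joint moments of $R$ and $R^\top$, which are
simple in the basis $(q_k)$.

\begin{proposition}[Moments of the iteration matrix]\label{prop:moments}
Under \eqref{eq:model}--\eqref{eq:regime}, for all integers $a,b\ge0$,
\[
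\tfrac1n\tr\big[q_a(R)\,q_b(R)^\top\big]=V\big(\min(a,b)\big)+\op(1).
\]
\end{proposition}

\begin{theorem}[Explicit extrapolation]\label{thm:exact}
Assume \eqref{eq:model}--\eqref{eq:regime} with $\sigma=0$. For every integer
$k\ge0$, the point
\[
x_{\mathrm{opt}}^{(k)}=\frac1{V(k)}\sum_{j=0}^k
e^{\gamma j}\frac{(-\gamma j)^{k-j}}{(k-j)!}\,x^{(j)}
\]
satisfies $f(x_{\mathrm{opt}}^{(k)})=1/V(k)+\op(1)$.
\end{theorem}

Both results are proved in Appendix~\ref{app:moments}. The first values are
$V(1)=e^\gamma$ and $V(2)=e^{2\gamma}-\gamma e^\gamma$.

\subsection{A matching lower bound for all algorithms}

The quadratic $f$ is determined by the Gram matrix $[y,A]^\top[y,A]$. A
\emph{linear measurement} of $f$ is a number $\ip{Q}{[y,A]^\top[y,A]}$, where
the symmetric matrix $Q$ is chosen by the algorithm. A function value, a
partial or directional derivative at any point, and an entry of the Hessian
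are each one measurement. A gradient or a Hessian-vector product is $p$
measurements, and so is an epoch of coordinate descent.

An \emph{algorithm} receives the column norms $\norm{A_{:j}}$ for free. It
chooses each measurement, and then its output $\hat x$, as an arbitrary
measurable function of these norms, the previous answers and an independent
random seed. The answers are exact real numbers.

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:model}--\eqref{eq:regime} with any $\sigma\ge0$, and fix
$t\ge0$. Every sequence of algorithms making at most $tp+o(p)$ linear
measurements satisfies
\[
f(\hat x)\ge\frac1{V(t)}-\op(1).
\]
This remains true if the algorithms are given $x^\natural$.
\end{theorem}

For $\sigma=0$, Theorems~\ref{thm:exact} and~\ref{thm:lower} show that $1/V(k)$
is the best limiting objective value reachable with $kp$ measurements, and that
extrapolated cyclic coordinate descent reaches it. The same sequence of
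measurements is optimal for all $k$ at once. In particular, nothing is gained
in the limit by backward passes, momentum within an epoch, adaptive orders, or
directions other than the coordinate axes.

The proof is in Appendix~\ref{app:lower}; here is the idea. Given the answers,
consider the best guess of the minimizer. Its suboptimality is proportional to
the posterior variance of the gradient at that point. In a direction that has
not been measured since some earlier time, this variance is at least
proportional to the progress made since then. The last $\theta p$ measurements
can refresh only about $\theta p$ directions. So the age of the information,
counted in epochs, is at best uniformly distributed on $[0,1]$ across
directions. This is the origin of the variables $\tau_i$ in \eqref{eq:V}, and
it is the distribution that the cyclic order maintains.

\subsection{Offline and online Anderson extrapolation}

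The weights of Theorem~\ref{thm:exact} use $\gamma$. The Anderson weights
\eqref{eq:anderson} need neither $\gamma$ nor additional measurements, and they
lose only a constant factor per cycle.

\begin{theorem}[Anderson extrapolation]\label{thm:anderson}
There is a constant $C$, depending only on $\gamma$, with the following
property. Assume \eqref{eq:model}--\eqref{eq:regime} with any $\sigma\ge0$, and
fix integers $K\ge2$ and $\ell\ge1$. Let $\hat x$ be the result of $\ell$
cycles of online Anderson extrapolation with window $K$, with or without the
objective check. Then, with high probability,
\[
f(\hat x)-f^*\le\big(Ce^{-\alpha K}\big)^\ell\,\big(f(0)-f^*\big).
\]
The case $\ell=1$ covers offline extrapolation.
\end{theorem}

The proof is in Appendix~\ref{app:anderson}. The online exponent per epoch is
at least $\alpha-(\log C)/K$. This bound is useful when $K$ is large in terms
of $\gamma$. It does not explain the success of small windows such as $K=5$.

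Lemma~\ref{lem:V} gives
$1/V(t)-(1-\gamma)=D(t)/V(t)\ge(1-\gamma)e^{-\alpha(t+1)}$, and
$f(0)-f^*\to\gamma+\sigma^2$ in probability. Theorems~\ref{thm:lower}
and~\ref{thm:anderson} therefore have the following consequence.

\begin{corollary}[Complexity]\label{cor:complexity}
Under \eqref{eq:model}--\eqref{eq:regime}, there is a constant $C'$, depending
only on $\gamma$ and $\sigma$, such that for every fixed $\varepsilon\in(0,1)$:
\begin{itemize}
\item offline Anderson extrapolation reaches $f(\hat x)-f^*\le\varepsilon$ with
high probability within $\alpha^{-1}\log(1/\varepsilon)+C'$ epochs;
\item every algorithm making at most $(\alpha^{-1}\log(1/\varepsilon)-C')\,p$
linear measurements has $f(\hat x)-f^*>\varepsilon$ with high probability.
\end{itemize}
\end{corollary}

As $\gamma\to1$ we have $\alpha\sim2(1-\gamma)\sim8/\sqrt\kappa$. On this
model, the forward pass alone thus gives the full square root acceleration.

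\section{Comparison with gradient and randomized methods}

We now consider the two families of competitors in \citet{BM21}. A
\emph{full-gradient method} is an algorithm that only measures $f$ and
$\nabla f$ at adaptively chosen points. This includes inertial and extrapolated
gradient descent, and conjugate gradient.

A \emph{randomized coordinate method with memory $M$} stores $M$ vectors of
$\R^p$. In one step, it first replaces them by linear combinations of
themselves. It then draws an index $j$ uniformly, independently of the data and
the past, and measures $\partial_jf$ at one stored vector. Finally it modifies
the $j$-th entries of the stored vectors. The coefficients, the new entries and
the output may depend arbitrarily on the information received. This includes
the inertial methods of \citet{Nesterov12}, \citet{LLX14} and \citet{FR15} with
uniform sampling of single coordinates.

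\begin{theorem}[Other methods]\label{thm:others}
Assume \eqref{eq:model}--\eqref{eq:regime} with any $\sigma\ge0$, and fix $k$,
$t$ and $M$.
\begin{enumerate}
\item[(i)] A full-gradient method using $k$ points satisfies
$\displaystyle f(\hat x)\ge\frac{1-\gamma}{1-\gamma^{k+1}}-\op(1)$.
\item[(ii)] A randomized coordinate method with memory $M$ and at most
$tp+o(p)$ steps satisfies
\[
f(\hat x)\ge\frac{1-\gamma}{1-\gamma e^{-(1-\gamma)t}}-\op(1).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. These bounds are again of the form
$1/V$, with other laws for the ages $\tau_i$ in \eqref{eq:V}.
Table~\ref{tab:rates} compares the exponents. For every $\gamma\in(0,1)$,
\[
1-\gamma<\log(1/\gamma)<\alpha ,
\]
and the ratio of $\alpha$ to each of the other two tends to $2$ as
$\gamma\to1$. The exponent $\log(1/\gamma)$ is that of conjugate gradient,
because $(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2=\gamma$.

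\begin{table}[h]
\centering
\caption{Exponent of decay of the suboptimality per $p$ measurements.}
\label{tab:rates}
\begin{tabular}{llccc}
\toprule
method & law of the age & exponent & $\gamma=0.5$ & $\gamma=0.9$\\
\midrule
randomized coordinate, at best & exponential & $1-\gamma$ & $0.500$ & $0.100$\\
full gradient, at best & equal to $1$ & $\log(1/\gamma)$ & $0.693$ & $0.105$\\
any algorithm, at best & uniform & $\alpha$ & $1.256$ & $0.207$\\
offline Anderson, cyclic & uniform & $\alpha$ & $1.256$ & $0.207$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Conclusion}
On large overdetermined Gaussian least squares, extrapolated cyclic coordinate
descent has the best rate that linear measurements allow. Without signal, it
has the best limiting error after every epoch. This gives a model in which the
advantage reported by \citet{BM21} can be proved. Our results do not cover
correlated designs, the case $p\ge n$, nonsmooth penalties, or a number of
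epochs that grows with the dimension. Whether a similar optimality holds for
the Lasso remains open.

\appendix

\section{Proofs of the convergence results}

\subsection{Proof of Lemma~\ref{lem:V}}\label{app:V}

The Irwin--Hall formula reads
\[
\Prob(\tau_1+\dots+\tau_r\le k)
=\sum_{i=0}^{\min(k,r)}\frac{(-1)^i(k-i)^r}{i!\,(r-i)!}.
\]
Multiplying by $\gamma^r$ and summing over $r$ gives
$V(k)=\sum_{i=0}^ke^{\gamma(k-i)}(-\gamma(k-i))^i/i!=q_k(1)$. The bounds on
$\alpha$ follow from $e^{\alpha/2}<(e^\alpha-1)/\alpha=1/\gamma<e^\alpha$.

Conditioning on $\tau_1$ gives $V(t)=1+\gamma\int_{t-1}^tV$ for $t\ge0$. So
$D$ solves
\[
g(t)=\gamma\int_{t-1}^tg(s)\,ds\qquad(t\ge0),
\]
and by \eqref{eq:alpha} so does $e^{-\alpha t}$. A bounded solution on
$[-1,\infty)$ that is nonnegative on $[-1,0)$ is nonnegative everywhere,
because $I=\min(\inf g,0)$ satisfies $I\ge\gamma I$. The claimed bounds on $D$
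hold on $[-1,0)$, where $D=1$, and hence for all $t\ge-1$. Finally, $D$ is
nonincreasing, so $D(j)\le\gamma D(j-1)$ and
\[
\delta_j=\frac{D(j-1)-D(j)}{1-\gamma}\ge D(j-1)\ge e^{-\alpha j}.\tag*{\qedsymbol}
\]

\subsection{Proofs of Proposition~\ref{prop:moments} and Theorem~\ref{thm:exact}}
\label{app:moments}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Let $R_0=\Id$ and $R_j=(\Id-u_ju_j^\top)R_{j-1}$. We use formal power series in
two variables $w,w'$. Set
\[
F_j(w,w')=\tfrac1n\tr\big[(\Id-wR_j)^{-1}(\Id-w'R_j^\top)^{-1}\big].
\]
Its coefficients lie in $[-1,1]$, since $\norm{R_j}\le1$.

\emph{One step.} Write $u=u_j$, $Y=(\Id-wR_{j-1})^{-1}$ and
$Y'=(\Id-w'R_{j-1}^\top)^{-1}$. Since $wR_{j-1}Y=Y-\Id$, the Sherman--Morrison
formula gives
\[
(\Id-wR_j)^{-1}=Y-\frac{Yuu^\top(Y-\Id)}{u^\top Yu}.
\]
The denominator has constant term $1$, so it is invertible as a formal series.
Therefore
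\begin{align*}
n(F_j-F_{j-1})={}&-\frac{u^\top(Y-\Id)Y'Yu}{u^\top Yu}
-\frac{u^\top Y'Y(Y'-\Id)u}{u^\top Y'u}\\
&+\frac{\big(u^\top(Y-\Id)(Y'-\Id)u\big)\big(u^\top Y'Yu\big)}
{(u^\top Yu)(u^\top Y'u)} .
\end{align*}
Each coefficient on the right is a fixed polynomial in finitely many forms
$u^\top Bu$, where $B$ is a product of copies of $R_{j-1}$ and $R_{j-1}^\top$.
The vector $u$ is uniform on the sphere and independent of $B$. Given $B$, the
form $u^\top Bu\in[-1,1]$ has mean $\tr(B)/n$ and variance at most $2/n$.
Replacing each form by its mean thus changes each coefficient by $O(n^{-1/2})$
in $L^1$, uniformly in $j$. Using $Y^2-Y=w\,\partial_wY$, we obtain
\[
n(F_j-F_{j-1})=\Gamma(F_{j-1})+O(n^{-1/2})
\]
coefficientwise in $L^1$. Here, with $m=F(w,0)$ and $m'=F(0,w')$,
\[
\Gamma(F)=-\frac{w\,\partial_wF}{m}-\frac{w'\partial_{w'}F}{m'}
+\frac{F\,(F-m-m'+1)}{mm'} .
\]
On series with constant term $1$, the coefficient of $w^aw'^b$ in $\Gamma(F)$
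is a polynomial in the coefficients of $F$ of bidegree at most $(a,b)$. After
truncation, $(F_j)$ is therefore a perturbed Euler scheme, with step $1/n$, for
the finite-dimensional polynomial equation $\partial_\theta F=\Gamma(F)$.

\emph{Solution of the equation.} Put $\lambda_\theta(\xi)=\xi e^{\theta(1-\xi)}$
and $\Phi_\theta(s)=(1-s)/(1-\lambda_\theta(s))$. Direct differentiation gives
\[
\Phi_0=1,\qquad \partial_\theta\Phi_\theta=\Phi_\theta^2-(1-s)\Phi_\theta .
\]
The series $\lambda_\theta$ is invertible under composition, so we may define
$F^\theta$ by
\begin{equation}\label{eq:solution}
F^\theta\big(\lambda_\theta(\xi),\lambda_\theta(\eta)\big)
=\frac{\Phi_\theta(\xi\eta)}{(1-\xi)(1-\eta)} .
\end{equation}
Then $F^0=F_0$. At $(w,w')=(\lambda_\theta(\xi),\lambda_\theta(\eta))$ we have
\[
m=\frac1{1-\xi},\qquad m'=\frac1{1-\eta},\qquad m+m'-1=(1-\xi\eta)\,mm',
\]
and $\partial_\theta w=w/m$, $\partial_\theta w'=w'/m'$. Differentiating
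\eqref{eq:solution} in $\theta$ gives
\[
\partial_\theta F^\theta+\frac{w\,\partial_wF^\theta}{m}
+\frac{w'\partial_{w'}F^\theta}{m'}
=mm'\,\Phi_\theta\big(\Phi_\theta-(1-\xi\eta)\big)
=\frac{F^\theta(F^\theta-m-m'+1)}{mm'} .
\]
So $F^\theta$ solves the equation. Each of its coefficients is bounded on
$0\le\theta\le1$, and the truncated $\Gamma$ is Lipschitz on bounded sets. By
the discrete Gr\"onwall inequality, $F_p\to F^\gamma$ coefficientwise in $L^1$.

\emph{Identification.} By \eqref{eq:q}, $\frac1n\tr[q_a(R)q_b(R)^\top]$ is the
coefficient of $\xi^a\eta^b$ in $F_p(\lambda(\xi),\lambda(\eta))$. By
Lemma~\ref{lem:V}, $\Phi_\gamma(s)=(1-s)\sum_kV(k)s^k=\sum_j\delta_js^j$. The
coefficient of $\xi^a\eta^b$ in \eqref{eq:solution} at $\theta=\gamma$ is thus
$\sum_{j\le\min(a,b)}\delta_j=V(\min(a,b))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have $x^{(k)}_{\mathrm{opt}}=x_\varphi$ with $\varphi=q_k/V(k)$. The vector
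$y=\zeta$ is independent of $R$, and $\norm{\varphi(R)}$ is bounded by a
constant. Hence
\[
f(x_\varphi)=\norm{\varphi(R)\zeta}^2
=\tfrac1n\norm{\varphi(R)}_F^2+\op(1)=\frac{V(k)}{V(k)^2}+\op(1).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anderson}}\label{app:anderson}

In this subsection, $\lesssim$ and $\asymp$ hide positive constants that depend
only on $\gamma$. For a real polynomial $\varphi=\sum_k\beta_kq_k$, set
\[
\cE(\varphi)=\sum_{a,b}\beta_a\beta_bV(\min(a,b))-(1-\gamma)\varphi(1)^2,
\qquad
|\varphi|_\alpha^2=\sum_k\beta_k^2e^{-\alpha k}.
\]

\begin{lemma}\label{lem:mult}
For every real polynomial $\varphi$ and every integer $a\ge0$,
\[
\cE(\varphi)\asymp|\varphi|_\alpha^2
\qquad\text{and}\qquad
\cE(zq_a\varphi)\lesssim e^{-\alpha a}\,\cE(\varphi).
\]
\end{lemma}

\begin{proof}
For $a\le b$, the entry $(a,b)$ of the quadratic form $\cE$ is $V(a)D(b)$. By
Lemma~\ref{lem:V},
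\[
0\le V(a)D(b)\le(1-\gamma)^{-1}e^{-\alpha(a+b)/2}e^{-\alpha|a-b|/2}.
\]
The matrix $(e^{-\alpha|a-b|/2})_{a,b}$ has bounded row sums, so
$\cE(\varphi)\lesssim|\varphi|_\alpha^2$.

For the converse, let $s_j=\sum_{k\ge j}\beta_k$ and
$\bar s=(1-\gamma)\varphi(1)$. We have $\varphi(1)=\sum_j\delta_js_j$ and
$\sum_{j\ge0}\delta_j=1/(1-\gamma)$. It follows that
\[
\cE(\varphi)=\sum_{j\ge0}\delta_j(s_j-\bar s)^2
\ge\sum_{j\ge0}e^{-\alpha j}(s_j-\bar s)^2 .
\]
Since $\beta_k=(s_k-\bar s)-(s_{k+1}-\bar s)$, this gives
$|\varphi|_\alpha^2\le2(1+e^\alpha)\cE(\varphi)$.

On the disk $|\xi|<1/\gamma$, the function
$\xi\lambda'(\xi)/\lambda(\xi)=1-\gamma\xi$ has positive real part. So
$\lambda$ is starlike, and in particular univalent, on this disk. Therefore
\[
\Omega(\xi,\eta)=\frac{\xi-\eta}{\lambda(\xi)-\lambda(\eta)}
=\sum_{i,j\ge0}\omega_{ij}\xi^i\eta^j
\]
is holomorphic for $|\xi|,|\eta|<1/\gamma$. As $e^{\alpha/2}<1/\gamma$, the sum
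$\sum_{i,j}|\omega_{ij}|e^{\alpha(i+j)/2}$ is finite. With
$g(\xi)=1/(1-z\lambda(\xi))$ we have
\[
z\,g(\xi)g(\eta)=\Omega(\xi,\eta)\,\frac{g(\xi)-g(\eta)}{\xi-\eta}
=\Omega(\xi,\eta)\sum_{i,j\ge0}q_{i+j+1}(z)\,\xi^i\eta^j .
\]
Comparing coefficients yields
$zq_aq_b=\sum_{i\le a,\,j\le b}\omega_{ij}\,q_{a+b+1-i-j}$. By the triangle
inequality,
\[
|zq_a\varphi|_\alpha
\le\sum_{i\le a,\,j\ge0}|\omega_{ij}|\,
\Big|\sum_{b\ge j}\beta_b\,q_{a+b+1-i-j}\Big|_\alpha
\le\sum_{i,j}|\omega_{ij}|\,e^{-\alpha(a+1-i-j)/2}\,|\varphi|_\alpha
\lesssim e^{-\alpha a/2}|\varphi|_\alpha .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:equiv}
Fix an integer $L$. With high probability, both of the following hold.
\begin{enumerate}
\item[(a)] $f(x_\varphi)-f^*\asymp(1+\sigma^2)\,\cE(\varphi)$ for all $\varphi$
of degree at most $L$ with $\varphi(1)=1$.
\item[(b)] $f(x)-f^*\asymp\norm{\psi(x)-x}^2$ for all $x\in\R^p$.
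\end{enumerate}
\end{lemma}

\begin{proof}
With high probability, all eigenvalues of $H$ are $\asymp1$ \citep{DS01}.

(a) Let $P_A$ be the projection on the range of $A$. The matrix $R$ preserves
this range and is the identity on its orthogonal complement. Hence
$f(x_\varphi)-f^*=\norm{\varphi(R)P_Ay}^2$ when $\varphi(1)=1$. Given $A$, the
vector $P_Ay$ is centered Gaussian with covariance
\[
\Xi=P_A/n+\sigma^2AA^\top/p\;\asymp\;(1+\sigma^2)P_A/n
\]
in the semidefinite order. Consider the following three quadratic forms on
polynomials of degree at most $L$:
\[
\norm{\varphi(R)P_Ay}^2,\qquad
\tr\big[\varphi(R)\,\Xi\,\varphi(R)^\top\big],\qquad
\tfrac1n\norm{\varphi(R)P_A}_F^2 .
\]
The coefficients of the first two differ by $\op(1)$, since the conditional
variances are $\Op(1/n)$. The second is $\asymp1+\sigma^2$ times the third. The
third equals $\frac1n\norm{\varphi(R)}_F^2-(1-p/n)\varphi(1)^2$, and converges
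to $\cE$ by Proposition~\ref{prop:moments}. By Lemma~\ref{lem:mult}, $\cE$ is
positive definite on this finite-dimensional space. All the errors are
therefore $\op(1)\,\cE(\varphi)$, uniformly in $\varphi$.

(b) Let $H_\triangle$ be the lower triangular part of $H$, diagonal included.
Then
\[
\psi(x)-x=-H_\triangle^{-1}H(x-x^*),\qquad f(x)-f^*=(x-x^*)^\top H(x-x^*).
\]
Since $H_\triangle+H_\triangle^\top\succeq H$, we have
$\norm{H_\triangle^{-1}}\lesssim1$. It remains to show that
$\norm{H_\triangle}\lesssim1$. The diagonal part has norm at most $\norm H$.
For fixed unit vectors $u,v$, the sum $\sum_{i>j}u_iv_jH_{ij}$ is an average of
$n$ independent centered Gaussian quadratic forms whose matrix has Frobenius
norm at most $1$. By the Hanson--Wright inequality \citep{RV13}, its absolute
value exceeds $s\ge1$ with probability at most $2e^{-c_0ns}$, where $c_0>0$ is
universal. Take $s$ to be a large constant. A union bound over two $1/4$-nets
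of the sphere, each of size at most $9^p$, bounds the norm of the strictly
triangular part by $2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anderson}]
Work on the event of Lemma~\ref{lem:equiv} with $L=\ell K$. Because $\psi$ is
affine, every cycle starts at a point $x_\varphi$, where $\varphi$ is a random
polynomial of degree at most $(\ell-1)K$. For the same reason,
\eqref{eq:anderson} minimizes $\norm{\psi(x)-x}$ over the points $x_{q\varphi}$
with $\deg q\le K-1$ and $q(1)=1$. It returns $x_{\mathrm e}=\psi(x')$, where
$x'$ is a minimizer.

The polynomial $q=zq_{K-2}/V(K-2)$ is feasible, and $V(K-2)\ge1$. An epoch does
not increase $f$, so Lemmas~\ref{lem:mult} and~\ref{lem:equiv} give
\begin{align*}
f(x_{\mathrm e})-f^*\le f(x')-f^*
&\lesssim\norm{\psi(x_{q\varphi})-x_{q\varphi}}^2
\lesssim(1+\sigma^2)\,\cE(q\varphi)\\
&\lesssim e^{-\alpha K}(1+\sigma^2)\,\cE(\varphi)
\lesssim e^{-\alpha K}\big(f(x_\varphi)-f^*\big).
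\end{align*}
The objective check can only lower the value at the end of the cycle.
Multiplying over the $\ell$ cycles proves the theorem.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:others}}\label{app:lower}

\subsection{The posterior distribution}

We reveal $x^\natural$ to the algorithm. Let $d=p+1$ and
$G=[\zeta,A]^\top[\zeta,A]$, with indices $0,\dots,p$. Every linear measurement
is a known linear functional of $G$, and
\[
f(x)=v^\top Gv\qquad\text{with}\qquad v=(1,\;x^\natural-x).
\]
The Wishart matrix $G$ has density proportional to $e^{-U}$ on the positive
definite cone, where
\[
U(G)=\tfrac n2\tr G-\nu\log\det G,\qquad\nu=\tfrac12(n-d-1).
\]
We take $n$ large enough that $\nu>2$. Set
\[
\Sigma=G^{-1},\qquad\chi=2\nu/n\to1-\gamma,\qquad
S=\tfrac1n\nabla U=\tfrac12(\Id-\chi\Sigma).
\]
We use three standard facts:
\begin{equation}\label{eq:facts}
\E\norm\Sigma^2=O(1),\qquad
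\E\big[\norm G^4\mathbf 1_{\norm G>9}\big]=O(1/n),\qquad
\E|\chi\Sigma_{00}-1|\to0 .
\end{equation}
The first two follow from the tail bounds on extreme singular values of
Gaussian matrices in \citet[Prop.~10.4]{HMT11} and \citet{DS01}. The third
holds because $n/\Sigma_{00}$ is chi-squared with $n-p$ degrees of freedom.

Index the $p$ free measurements $e_je_j^\top$ by $a=1-p,\dots,0$, and the paid
ones by $a=1,2,\dots$ Apply Gram--Schmidt to their matrices in this order. We
obtain symmetric, mutually orthogonal matrices $Q_a$ that carry the same
information. Each has Frobenius norm $1$, or is zero if the measurement is
redundant. Note that
\begin{equation}\label{eq:free}
Q_ae_0=0\qquad(a\le0).
\end{equation}
Let $\cF_N$ be generated by $x^\natural$, the whole seed, and the numbers
$\ip{Q_a}{G}$ for $a\le N$. Then $Q_a$ is $\cF_{a-1}$-measurable. We write
$\E_N$ and $\Var_N$ for conditioning on $\cF_N$. Let $\cQ_N$ be the span of the
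$Q_a$ with $a\le N$, and $\Pi$ the orthogonal projection on $\cQ_N$.

Below, $s$ and $N$ are deterministic, with $0\le s\le N=O(n)$, and sums over
$a$ run over $1-p\le a\le N$ unless stated otherwise. We often use the
conditional Markov inequality: if $X\ge0$ and $\E_sX=\Op(r_n)$, then
$X=\Op(r_n)$.

Given $\cF_N$, the law of $G$ has density proportional to $e^{-U}$ on the
affine slice of the cone that agrees with the answers. This follows by
induction. Given $\cF_{a-1}$, the matrix $Q_a$ is fixed and parallel to the
current slice, and Fubini's theorem gives the law on the next slice. The same
description is used by \citet{Dorn26}. We draw two consequences from it.

\paragraph{Integration by parts}
Let $X(G)$ be a symmetric matrix whose entries are polynomials in $G$ with
$\cF_N$-measurable coefficients, possibly divided by $\det G$. Define
$\dive X=\sum_B\ip{B}{\partial_BX}$, where $B$ runs over an orthonormal basis
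of the symmetric matrices orthogonal to $\cQ_N$. Since $\nu>2$, the function
$Xe^{-U}$ extended by zero is $C^1$, and it decays exponentially. Integrating
by parts on the slice gives $n\E_N\ip{S}{X-\Pi X}=\E_N\dive X$, that is,
\begin{equation}\label{eq:ibp}
\E_N\ip SX=\tfrac1n\E_N\dive X+\E_N\ip{\Pi S}{\Pi X}.
\end{equation}
This is a conditional form of the Stein--Haff identity \citep{Haff79}.

\paragraph{Concentration}
For a density proportional to $e^{-U}$ on an open convex set, with
$\nabla^2U\succ0$, the Brascamp--Lieb inequality states that
$\Var\phi\le\E\ip{\nabla\phi}{(\nabla^2U)^{-1}\nabla\phi}$ \citep{BL76,BL00}.
Here $\nabla^2U[B,B]=\nu\tr(\Sigma B\Sigma B)\ge\nu\norm B_F^2/\norm G^2$.
Applying the inequality on the slice gives, for polynomial $\phi$,
\begin{equation}\label{eq:bl}
\Var_N\phi\le\nu^{-1}\,\E_N\big[\norm G^2\norm{\nabla\phi}_F^2\big].
\end{equation}
Let $G_N=\E_NG$. Call a vector $w$ \emph{admissible} if it is
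$\cF_N$-measurable and $\norm w=\Op(1)$, and write $\tilde w=(G-G_N)w$. Taking
$\phi=u^\top Gw$ in \eqref{eq:bl} for all $u$ yields
\begin{equation}\label{eq:cov}
\big\lVert\E_N[\tilde w\tilde w^\top]\big\rVert
\le\nu^{-1}\norm w^2\,\E_N\norm G^2=\Op(1/n).
\end{equation}

The next lemma controls the last term of \eqref{eq:ibp}.

\begin{lemma}\label{lem:small}
We have $\E_N\norm{\Pi S}_F^2=\Op(1)$. Moreover, for admissible $z,w$ and an
$\cF_N$-measurable orthogonal projection $P$ of $\R^d$,
\[
\sum_a\E_N\big(\tilde z^\top PQ_a\tilde w\big)^2=\Op(1/n).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:ibp} at time $a-1$ to $X=\ip{S}{Q_a}Q_a$, which is orthogonal
to $\cQ_{a-1}$. Taking expectations gives
\[
\E\ip{S}{Q_a}^2=\frac{\chi}{2n}\,\E\tr(\Sigma Q_a\Sigma Q_a)
\le\frac{\E\norm\Sigma^2}{n}.
\]
There are $O(n)$ indices $a$, so $\E\norm{\Pi S}_F^2=O(1)$.

Now let $\phi_a=\tilde z^\top PQ_a\tilde w$. Its conditional mean is
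$\ip{Q_a}{P\,\E_N[\tilde z\tilde w^\top]}$. By \eqref{eq:cov} and
Cauchy--Schwarz, $\norm{\E_N[\tilde z\tilde w^\top]}=\Op(1/n)$. Bessel's
inequality then gives
\[
\sum_a(\E_N\phi_a)^2\le d\,\norm{\E_N[\tilde z\tilde w^\top]}^2=\Op(1/n).
\]
For the variances we use \eqref{eq:bl} and
\[
\norm{\nabla\phi_a}_F^2
\le2\norm z^2\norm{Q_a\tilde w}^2+2\norm w^2\norm{Q_aP\tilde z}^2 .
\]
Since $\norm{Q_a}_F\le1$,
\[
\E_N\big[\norm G^2\norm{Q_a\tilde w}^2\big]
\le81\,\norm{\E_N[\tilde w\tilde w^\top]}
+\norm w^2\,\E_N\big[\norm G^2(\norm G+\norm{G_N})^2\mathbf 1_{\norm G>9}\big].
\]
The right side does not depend on $a$, and is $\Op(1/n)$ by \eqref{eq:facts}
and \eqref{eq:cov}. The term with $Q_aP\tilde z$ is bounded in the same way.
Hence $\max_a\Var_N\phi_a=\Op(n^{-2})$, and summing over $a$ concludes.
\end{proof}

\subsection{The gradient at the best guess}

Define
\[
v_N=G_N^{-1}e_0,\qquad\mu_N=e_0^\top G_N^{-1}e_0=v_N^\top G_Nv_N .
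\]
By Jensen's inequality, $\norm{G_N^{-1}}\le\E_N\norm\Sigma=\Op(1)$, so $v_N$ is
admissible. We also introduce a formal time $s=\emptyset$, with $v_\emptyset=0$
and $\mu_\emptyset=0$.

\begin{lemma}\label{lem:output}
Every $\cF_N$-measurable output satisfies $f(\hat x)\ge(1-\op(1))/\mu_N$.
\end{lemma}

\begin{proof}
Let $v=(1,x^\natural-\hat x)$. The conditional mean of $f(\hat x)=v^\top Gv$ is
$v^\top G_Nv\ge\norm v^2/\norm{G_N^{-1}}$. By \eqref{eq:bl}, its conditional
variance is at most $\norm v^4\,\Op(1/n)$. Hence
$f(\hat x)=(1+\op(1))\,v^\top G_Nv$. Cauchy--Schwarz gives
$1=(e_0^\top v)^2\le\mu_N\,v^\top G_Nv$.
\end{proof}

It remains to bound $\mu_N$ from above. We do so by estimating the variance of
$\tilde v_N=Gv_N-e_0$ in two ways.

\begin{lemma}[Total variance]\label{lem:total}
$\E_N\norm{\tilde v_N}^2=1-(1-\gamma)\mu_N+\op(1)$.
\end{lemma}

\begin{proof}
Take $X=\tilde v_N\tilde v_N^\top$ in \eqref{eq:ibp}. Its divergence
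$2\sum_B\tilde v_N^\top B^2v_N$ has conditional mean zero. By
Lemma~\ref{lem:small} and Cauchy--Schwarz, $\E_N\ip{\Pi S}{\Pi X}=\op(1)$. So
$\E_N\ip SX=\op(1)$, which reads
\[
\E_N\norm{\tilde v_N}^2=\chi\,\E_N[\tilde v_N^\top\Sigma\tilde v_N]+\op(1).
\]
Now $\tilde v_N^\top\Sigma\tilde v_N=v_N^\top Gv_N-2\mu_N+\Sigma_{00}$ has
conditional mean $\E_N\Sigma_{00}-\mu_N$. We conclude by \eqref{eq:facts}.
\end{proof}

For $0\le s\le N$ or $s=\emptyset$, define the admissible vector
\[
h_s=G_N(v_N-v_s)=e_0-G_Nv_s .
\]
Thus $h_\emptyset=e_0$. For $s\ge0$, the next lemma says that $h_s$ could not
be anticipated at time $s$.

\begin{lemma}\label{lem:fresh}
Let $0\le s\le N$. Then $v_s^\top h_s=\op(1)$. Moreover, let $\cW$ be an
$\cF_s$-measurable subspace of $\R^{d\times d}$ of dimension $O(n)$. Let $(B_a)$
be random matrices in $\cW$ such that $\sum_a\ip{B_a}{Y}^2\le\norm Y_F^2$ for
all $Y$. Then $\sum_a\norm{B_ah_s}^2=\Op(1)$.
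\end{lemma}

\begin{proof}
We have $h_s=-\E_N[(G-G_s)v_s]$. Jensen's inequality and \eqref{eq:cov} at time
$s$ give $\norm{\E_s[h_sh_s^\top]}=\Op(1/n)$. In particular
$\E_s(v_s^\top h_s)^2=\Op(1/n)$, which proves the first claim.

Let $(W_k)$ be an $\cF_s$-measurable orthonormal basis of $\cW$, and $\Pi_\cW$
the projection on $\cW$. Then
\[
\sum_a\norm{B_ah_s}^2=\sum_{i=0}^p\sum_a\ip{B_a}{\Pi_\cW(e_ih_s^\top)}^2
\le\sum_{i=0}^p\norm{\Pi_\cW(e_ih_s^\top)}_F^2=\sum_k\norm{W_kh_s}^2 .
\]
Given $\cF_s$, the last sum has mean at most
$\dim(\cW)\,\norm{\E_s[h_sh_s^\top]}=\Op(1)$.
\end{proof}

Call an $\cF_N$-measurable orthogonal projection $P$ of $\R^d$ \emph{stale
since $s$} if
\begin{equation}\label{eq:stale}
\sum_a\norm{PQ_ah_s}^2=\Op(1).
\end{equation}

\begin{lemma}[Variance in stale directions]\label{lem:stale}
Let $0\le s\le N$ or $s=\emptyset$. If $P$ is stale since $s$, then
\[
\E_N\norm{P\tilde v_N}^2\ge\frac{\rank P}{n}\,(\mu_N-\mu_s)-\op(1).
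\]
\end{lemma}

\begin{proof}
Put $z=v_N+v_s$, $w=v_N-v_s$ and $h=h_s=G_Nw$. Let $(b_i)$ be an
$\cF_N$-measurable orthonormal basis of the range of $P$. We apply
\eqref{eq:ibp} to
\[
X=\sum_i\phi_iJ_i,\qquad\phi_i=b_i^\top\tilde z,\qquad
J_i=b_i(Gw)^\top+(Gw)b_i^\top ,
\]
and compute its three terms.

\emph{Left side.} We have $\ip{S}{J_i}=b_i^\top Gw-\chi\,b_i^\top w$ and
$\E_N\phi_i=0$. With all tildes taken at time $N$,
\[
\E_N\ip SX=\E_N\big[\tilde z^\top P\tilde w\big]
=\E_N\norm{P\tilde v_N}^2-\E_N\norm{P\tilde v_s}^2
\le\E_N\norm{P\tilde v_N}^2 .
\]

\emph{Divergence.} We have
$\dive(\phi_iJ_i)=\phi_i\dive J_i+\ip{\nabla\phi_i}{J_i-\Pi J_i}$. Since $J_i$
is linear in $G$, its divergence is $\cF_N$-measurable, and the first term has
conditional mean zero. For the second term,
\[
\ip{\nabla\phi_i}{J_i}=z^\top Gw+(b_i^\top Gw)(b_i^\top z),\qquad
\ip{\nabla\phi_i}{\Pi J_i}=2\sum_a(b_i^\top Q_az)(b_i^\top Q_aGw).
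\]
Summing over $i$ and taking conditional expectations,
\[
\E_N\dive X=(\rank P)\,z^\top h+z^\top Ph-2\sum_a(Q_az)^\top PQ_ah .
\]
The middle term is $\Op(1)$. The last is $\Op(\sqrt n)$, by Cauchy--Schwarz and
\eqref{eq:stale}. Furthermore
\[
z^\top h=\mu_N-v_s^\top G_Nv_s=\mu_N-\mu_s+v_s^\top h=\mu_N-\mu_s+\op(1),
\]
by Lemma~\ref{lem:fresh} if $s\ge0$, and trivially if $s=\emptyset$.

\emph{Remainder.} We have
$\ip{Q_a}{X}=2\tilde z^\top PQ_ah+2\tilde z^\top PQ_a\tilde w$. By
\eqref{eq:cov} and \eqref{eq:stale},
$\sum_a\E_N(\tilde z^\top PQ_ah)^2=\Op(1/n)$. With Lemma~\ref{lem:small}, this
gives $\E_N\norm{\Pi X}_F^2=\Op(1/n)$, and then
$\E_N\ip{\Pi S}{\Pi X}=\op(1)$.

Substituting the three estimates in \eqref{eq:ibp} proves the lemma.
\end{proof}

Suppose now that a fixed number of projections $P_i$ have mutually orthogonal
ranges, that $P_i$ is stale since $s_i$, and that $\rank(P_i)/p\to\pi_i$ in
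probability. Let $\pi_0=1-\sum_{i\ge1}\pi_i$. Since
$\norm{\tilde v_N}^2\ge\sum_i\norm{P_i\tilde v_N}^2$,
Lemmas~\ref{lem:total} and~\ref{lem:stale} give
\[
1-(1-\gamma)\mu_N\ge\gamma\sum_{i\ge1}\pi_i(\mu_N-\mu_{s_i})-\op(1).
\]
After rearranging,
\begin{equation}\label{eq:master}
\mu_N\le1+\gamma\pi_0\mu_N+\gamma\sum_{i\ge1}\pi_i\mu_{s_i}+\op(1).
\end{equation}

\subsection{Counting stale directions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an integer $m\ge2$. Let $b=\lfloor p/m\rfloor$ and $L=\lfloor mt\rfloor+1$.
For large $p$ the algorithm makes at most $Lb$ measurements, and we may assume
that it makes exactly $Lb$. Write $\mu^{(l)}=\mu_{lb}$ for $l\ge0$, and
$\mu^{(l)}=0$ for $l<0$.

Fix $0\le l\le L$ and take $N=lb$. For $1\le i\le m-1$, let $s_i=(l-i)b$ if
$i\le l$, and $s_i=\emptyset$ otherwise. Let $E_i$ be the span of the vectors
\[
Q_ah_{s_i},\qquad\max(l-i,0)\,b<a\le N .
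\]
Then $\dim E_i\le ib$. Choose projections $P_{m-1},P_{m-2},\dots,P_1$, in this
order, so that $P_i$ has rank $b$ and its range is orthogonal to $E_i$ and to
the ranges already chosen. This is possible because the number of constraints
is at most
\[
ib+(m-1-i)b=(m-1)b\le d-b .
\]
Gram--Schmidt makes the choice $\cF_N$-measurable.

Each $P_i$ is stale since $s_i$. Indeed, the terms of \eqref{eq:stale} with
$a>\max(l-i,0)b$ vanish by construction. If $s_i=\emptyset$, the other terms
vanish by \eqref{eq:free}. Otherwise their sum is at most
$\sum_{a\le s_i}\norm{Q_ah_{s_i}}^2$, which is $\Op(1)$ by
Lemma~\ref{lem:fresh} with $\cW=\cQ_{s_i}$.

We apply \eqref{eq:master} with $\pi_0=\dots=\pi_{m-1}=1/m$. For $\tau$ uniform
on $[0,1]$, it reads
\begin{equation}\label{eq:renewal}
\mu^{(l)}\le1+\gamma\sum_{i\ge0}\Prob(\lfloor m\tau\rfloor=i)\,\mu^{(l-i)}
+\op(1)\qquad(0\le l\le L).
\end{equation}
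The numbers
\[
V_{m,l}=\sum_{r\ge0}\gamma^r\,
\Prob\big(\lfloor m\tau_1\rfloor+\dots+\lfloor m\tau_r\rfloor\le l\big)
\]
vanish for $l<0$, and satisfy \eqref{eq:renewal} with equality and no error
term. The coefficient of $\mu^{(l)}$ on the right of \eqref{eq:renewal} is less
than $1$. Induction on $l$ therefore gives $\mu^{(L)}\le V_{m,L}+\op(1)$. By
Lemma~\ref{lem:output}, $f(\hat x)\ge1/V_{m,L}-\op(1)$. Finally,
\[
V_{m,L}\le\sum_{r\ge0}\gamma^r\,
\Prob\Big(\tau_1+\dots+\tau_r\le t+\frac{r+1}{m}\Big),
\]
and the right side tends to $V(t)$ as $m\to\infty$, by dominated convergence.
Since $m$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:others}]
(i) Each evaluation of $(f,\nabla f)$ consists of $d$ measurements. Take $N=ld$
and $s=(l-1)d$ with $l\ge1$. The $l$-th point is chosen at time $s$, so $\cQ_N$
is $\cF_s$-measurable. By Lemma~\ref{lem:fresh} with $\cW=\cQ_N$, the identity
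is stale since $s$. For $N=0$, it is stale since $\emptyset$ by
\eqref{eq:free}. So \eqref{eq:master} gives
\[
\mu_0\le1+\op(1),\qquad\mu_{ld}\le1+\gamma\mu_{(l-1)d}+\op(1).
\]
Hence $\mu_{kd}\le1+\gamma+\dots+\gamma^k+\op(1)$, and Lemma~\ref{lem:output}
concludes.

(ii) The sequence of indices is part of the seed, so it is $\cF_0$-measurable.
Keep $m$, $b$, $L$ and $N=lb$ as in the previous proof, and let the method run
for $Lb$ steps. The measurement of a partial derivative has matrix proportional
to $e_jv^\top+ve_j^\top$, where $j\ge1$, $v=(1,x^\natural-x)$, and $x$ is a
stored vector.

For $1\le i\le l-1$, let $s_i=(l-i)b$. Let $P_i$ project on the coordinates
whose last draw up to time $N$ lies in $(s_i-b,s_i]$. These coordinates are not
drawn during $(s_i,N]$. Throughout that interval, the restrictions of the
stored vectors to these coordinates therefore stay in the span of their
restrictions at time $s_i$. For a measurement in that interval,
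\[
P_i(e_jv^\top+ve_j^\top)=(P_iv)\,e_j^\top ,
\]
and $P_iv$ lies in an $\cF_{s_i}$-measurable space $Z_i$ of dimension at most
$M+1$. Consequently all the matrices $P_iQ_a$ with $a\le N$ belong to
\[
\cW=P_i\cQ_{s_i}+\operatorname{span}\{ue_j^\top:u\in Z_i,\ 1\le j\le p\}.
\]
This space is $\cF_{s_i}$-measurable and has dimension $O(n)$. Also,
$\sum_a\ip{P_iQ_a}{Y}^2=\sum_a\ip{Q_a}{P_iY}^2\le\norm Y_F^2$. By
Lemma~\ref{lem:fresh}, $P_i$ is stale since $s_i$.

Let $P_\emptyset$ project on the coordinates in $\{1,\dots,p\}$ that are never
drawn up to time $N$. For every paid measurement,
$P_\emptyset(e_jv^\top+ve_j^\top)e_0=0$. With \eqref{eq:free}, this gives
$P_\emptyset Q_ae_0=0$ for all $a$. So $P_\emptyset$ is stale since
$\emptyset$.

These projections have orthogonal ranges. The fraction of coordinates missed by
$ib$ uniform draws tends in probability to $e^{-i/m}$. Hence
\[
\rank(P_i)/p\to e^{-i/m}-e^{-(i+1)/m},\qquad\rank(P_\emptyset)/p\to e^{-l/m}.
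\]
Since $\mu_\emptyset=0\le\mu^{(0)}$, inequality \eqref{eq:master} implies
\eqref{eq:renewal} with $\tau$ exponential of mean $1$. The rest of the proof
of Theorem~\ref{thm:lower} does not use the law of $\tau$. It yields the same
bound with $V(t)$ replaced by
\[
1+\sum_{r\ge1}\gamma^r\int_0^t\frac{u^{r-1}e^{-u}}{(r-1)!}\,du
=\frac{1-\gamma e^{-(1-\gamma)t}}{1-\gamma}.\qedhere
\]
\end{proof}

\end{document}
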